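# Integrative Quantile Regression Analysis of Many High-Dimensional Sources: Structure Identification and Minimax Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider quantile regressions from $K$ sources of size $n$, with $p\ge n$ covariates whose effects are null, homogeneous or heterogeneous. At most $s$ effects are non-null, and at most $s_1$ are heterogeneous. We assume well-conditioned sub-Gaussian covariates, error densities with $m$ derivatives, and $N(s\log^6p/n)^{m+1}\to0$, where $N=nK$. We give a polynomial-time procedure that uses $O(\log N)$ rounds of summary statistics. It classifies all effects correctly at squared signal strengths within a factor of order $\log N$ of those at which the raw data fail, and it then estimates a homogeneous effect with the oracle variance.

We also remove the signal condition, assuming instead that the density-weighted projection of the target covariate has the same pattern as the coefficients. For $p\ge s^3$, the minimax rate for a homogeneous effect is then
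$$N^{-1/2}+\Delta^{(4m+1)/(4m+2)},\qquad \Delta\asymp\{s\log p+s_1\sqrt{K\log p}\}/N .$$
It is $N^{-1/2}+\Delta$ if the error density at the quantile does not depend on the covariates. In that case, uniform oracle inference is possible if and only if $s\log p=o(\sqrt N)$ and $s_1^2\log p=o(n)$. The lower bounds allow access to all raw data, and summary statistics attain them.

**Keywords and phrases:** Distributed learning; Heterogeneous data; High dimensional; Integrative analysis; Minimax rate; Quantile regression.

## 1. Introduction

Hospitals, regions and firms often record the same variables but cannot pool their records. Integrative analysis combines summaries from such sources. Its main reward is that an effect shared by $K$ sources of size $n$ may be estimated at rate $N^{-1/2}$, $N=nK$. Its main difficulty is that other effects differ between sources, and the analyst is not told which.

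Yuan, Chen, Wu and Sun (preprint) studied this problem for quantile regression (QR). Following Cheng et al. (2015) and Cai et al. (2022), they divided the effects into null, homogeneous and heterogeneous ones. They matched an individual-level benchmark using local estimates and Hessians, assuming $p^3\log^2p=o(n)$, $K=O(n^{1/3})$, and Hessian estimates accurate to order $\sqrt{p/n}$. They left the case $p>n$ open.

Two obstacles arise in that case. The first is selection error. Averages of debiased local lassos have a bias bound of order $s\log p/n$, which leads to the requirement $Ks^2\log^2p=o(n)$ (Lee et al., 2017; Battey et al., 2018). Chang et al. (2026) develop debiasing and voting for QR with identically distributed sources. Group penalties allow heterogeneity and have squared error of order $s(K+\log p)/N$ for smooth losses (Lounici et al., 2011; Cai et al., 2022). This error does not fall below $s/n$ as sources are added.

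The second obstacle is the incidental parameter bias of QR, which is present even when the structure is known. For fixed dimension and source-specific intercepts, Chiang and Wu (2026) and Arellano et al. (2026) correct it for $K=o(n^3)$.

We show that the cost of an unknown structure is set by how well heterogeneity can be *detected*, which is much better than how well it can be estimated. Under the moment, smoothness, sparsity and growth conditions (C1)–(C4) below, we obtain three results.

First, the three types of effect can be identified exactly when squared homogeneous effects exceed a multiple of $(\log N)(\log p)/N$ and between-source variances exceed a multiple of $(\log N)(\log p+\sqrt{K\log p})/N$. For large $K$, the latter is far below the sampling variance $1/n$ of a source. Both thresholds are optimal up to the factor $\log N$, and oracle inference follows. We need neither an irrepresentable condition nor a sparse inverse Hessian.

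Second, without a signal condition, but with the projection condition (C6) and $p\ge s^3$, we find the minimax rate for a homogeneous effect up to constants. This gives necessary and sufficient conditions for uniform oracle inference.

Third, one procedure based on summary statistics attains these rates, so pooling the records cannot improve them.

Several ingredients have precedents.

- The scale $\sqrt{K\log p}$ is known from Gaussian sequence models (Kolar et al., 2011; Butucea et al., 2023).
- Selecting covariates for both the outcome and a density-weighted projection follows Belloni et al. (2019), and cross-fitting follows Chernozhukov et al. (2018).
- Evaluating Taylor polynomials at independent estimates is used by Nemirovski (2000) and Koltchinskii and Li (2023). Bonhomme et al. (2024) use higher-order orthogonality against incidental parameters.
- Our greedy argument builds on Shalev-Shwartz et al. (2010).
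- Our first lower-bound construction adapts the one-source argument of Cai and Guo (2017).

Section 2 presents the procedure and Section 3 its properties. Section 4 specifies the local computations, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Integrative QR analysis

The sources are independent. Source $k$ holds $n$ independent copies $(X_{ki},Y_{ki})$ of $(X,Y)$, where $n$ is even and
$$Y=X^T\beta_k+e,\qquad P(e\le0\mid X)=\tau,\qquad X\in\mathbb R^p .$$
Let $f_k(\cdot\mid x)$ be the conditional density of $e$, and put
$$U_k=E(XX^T),\qquad V_k=E\{f_k(0\mid X)XX^T\}.$$
The laws of $X$ and $e$ may vary with $k$, and $X$ may contain an intercept.

Write $\operatorname{ave}a_k=K^{-1}\sum_ka_k$. The average effect of covariate $j$ and its between-source variance are
$$\alpha_j=\operatorname{ave}\beta_{kj},\qquad d_j^2=\operatorname{ave}(\beta_{kj}-\alpha_j)^2 .$$
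For disjoint sets $S_0,S_1$, a family of vectors $(a_k)$ has *pattern* $(S_0,S_1)$ if $a_{kj}$ is constant in $k$ for $j\in S_0$ and zero for $j\notin S_0\cup S_1$. For inference, the target is $\alpha_1$ with $1\in S_0$.

For a set $T$, the vector $a_T$ equals $a$ on $T$ and zero elsewhere. The matrix $M_T^{-1}$ is the inverse of the $T\times T$ block of $M$, padded with zeros. Let $\iota=(1,0,\dots,0)^T$, and define
$$\omega_k=1/(V_k^{-1})_{11},\qquad v_k=\omega_kV_k^{-1}\iota .$$
Thus $v_k^TX$ is the residual from the density-weighted projection of the first covariate on the others. Finally, set
$$\ell=\log p,\quad \nu_0=\frac{\ell}{N},\quad \nu_1=\frac{\ell+\sqrt{K\ell}}{N},\quad \Delta=s\nu_0+s_1\nu_1,\quad h_0=\ell^3\sqrt{s/n}.$$

Let $\rho_\tau$ be the check loss, $Q_k(\theta)=E\{\rho_\tau(Y-X^T\theta)-\rho_\tau(e)\}$ and $g_k=\nabla Q_k$. Each source will have a sparse pilot $\tilde\beta_k$. For a working set $T\ni1$, put $T_k=T\cup\operatorname{supp}\tilde\beta_k$ and
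$$\theta_k(T)=\mathop{\arg\min}_{\operatorname{supp}\theta\subset T_k}Q_k(\theta),\qquad v_k(T)=\mathop{\arg\min}_{v_1=1,\ \operatorname{supp}v\subset T_k}v^TV_kv .$$
These are population quantities. Section 4 constructs estimates of them and of the associated gradients, which we call *messages*. Every round uses fresh observations. Steps 1–4 use only the first half of each sample. Let $C_0$ be a large constant and $R=\lceil C_0\log N\rceil$.

**Step 1 (pilots).** Each source fits $\ell_1$-penalized QR (Belloni and Chernozhukov, 2011), adding $C_0\sqrt{\ell/n}\,\|\theta\|_1$ to the average loss. It keeps the $s$ coordinates largest in absolute value as $\tilde\beta_k$. The initial set $T^0$ consists of $1$ and the indices selected by at least half of the sources.

**Step 2 (screening).** In each of $R$ rounds, source $k$ sends independent messages $\hat G_k,\hat G_k'$ for $g_k\{\theta_k(T)\}$ and $\hat b_k,\hat b_k'$ for $\theta_k(T)$. For each of the statistics
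$$|\operatorname{ave}\hat G_{kj}|,\qquad \operatorname{ave}\hat G_{kj}\hat G'_{kj},\qquad \operatorname{ave}\hat b_{kj}\hat b'_{kj},\tag{2.1}$$
the center adds the $s$ indices outside $T$ with the largest values. Call the final set $T^*$.

**Step 3 (classification).** With new messages for $\theta_k(T^*)$, compute $\hat a_j=\operatorname{ave}\hat b_{kj}$, $\hat a'_j=\operatorname{ave}\hat b'_{kj}$ and
$$\hat D_j=\operatorname{ave}(\hat b_{kj}-\hat a_j)(\hat b'_{kj}-\hat a'_j).$$
Put $j\in T^*$ in $\hat S_1$ if $\hat D_j>\nu_1\log N$. Otherwise put it in $\hat S_0$ if $\hat a_j^2>\nu_0\log N$. All other effects are declared null.

**Step 4 (screening the projection).** Starting from $T^*$, run $R$ more rounds using the first two statistics in (2.1), now with messages for $V_kv_k(T)$. Do this in parallel for each bandwidth $h=2^ih_0\le1$, $i\ge0$, and once with $U_k$ in place of $V_k$. Let $\hat T$ be the union of the resulting sets.

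**Step 5 (aggregation).** Each source sends the estimate $\hat\theta_k$ and the $\hat T_k\times\hat T_k$ blocks of the matrices $\tilde V_k,\tilde U_k$, all defined in Section 4. The center minimizes the quadratic criterion of Yuan et al.,
$$\operatorname{ave}\,(b_k-\hat\theta_k)^T\tilde V_k(b_k-\hat\theta_k),\tag{2.2}$$
over one of two spaces:
$$\mathcal M_0=\{(b_k):\operatorname{supp}b_k\subset\hat T_k,\ b_{11}=\dots=b_{K1}\},$$
or its subspace $\mathcal M_1$ of families with pattern $(\hat S_0,\hat S_1)$. It records the common first coordinate. Exchange the two halves, repeat, and average the two values. This defines $\hat\alpha$ for $\mathcal M_0$ and $\hat\alpha_{\rm sel}$ for $\mathcal M_1$.

**Remark 1.** The products in (2.1) estimate squared signals without adding a noise variance. Selecting too many covariates does little harm, because Section 4 removes the bias from fitting them. Each source transmits $O(\log^2N)$ vectors and a bounded number of matrices of dimension $O(s\log^2N)$. The procedure uses the bound $s$ but not $s_1$.

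## 3. Asymptotic properties

Fix $\tau\in(0,1)$, an integer $m\ge1$ and a constant $L$. Limits are taken as $n\to\infty$, with $K,p,s,s_1$ depending on $n$. We use the following conditions, for all $k$.

**(C1)** $f_k(\cdot\mid x)$ has $m$ continuous derivatives, and $\max_{0\le j\le m}\sup_t|f_k^{(j)}(t\mid x)|\le M_k(x)$ with $EM_k(X)^2\le L^2$. Also $f_k(t\mid x)\ge1/L$ for $|t|\le1/L$.

**(C2)** $(E|a^TX|^r)^{1/r}\le L\sqrt r\|a\|$ for all $a$ and $r\ge2$, and $\Lambda_{\min}(U_k)\ge1/L$.

**(C3)** $(\beta_k)$ has a pattern $(S_0,S_1)$ with $|S_0|+|S_1|\le s$ and $|S_1|\le s_1\le s$.

**(C4)** $p\ge n$ and $Nh_0^{2m+2}=N(s\ell^6/n)^{m+1}\to0$.

**(C5)** $\alpha_j^2\ge C_1\nu_0\log N$ for $j\in S_0$, and $d_j^2\ge C_1\nu_1\log N$ for $j\in S_1$.

**(C6)** $1\in S_0$, and $(v_k)$ also has pattern $(S_0,S_1)$.

**(C7)** $f_k(0\mid x)$ does not depend on $x$.

Conditions (C1)–(C4) are always assumed, and the others only where stated. For bounded $s$ and polynomial $p$, (C4) allows $K$ up to $n^m$ apart from logarithms. Condition (C6) is the multisource form of the usual sparse projection assumption. Under it, a covariate counts as heterogeneous if its coefficient varies in either $\beta_k$ or $v_k$.

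We take $C_0$ large in terms of $(\tau,m,L)$, and then $C_1$ large. All upper bounds are uniform over the laws satisfying the stated conditions. The lower bounds require $L\ge L_0(\tau,m)$.

**Theorem 1 (Screening Accuracy).** *Under (C1)–(C4), with probability tending to one,*
$$\operatorname{ave}\|\theta_k(T^*)-\beta_k\|^2\le C\Delta .$$

This bounds the error from omitted covariates. For $K\ge\ell$, its heterogeneous part is of order $(s_1/n)\sqrt{\ell/K}$, whereas estimating the heterogeneous coefficients costs $s_1/n$ even when $S_1$ is known.

**Theorem 2 (Selection Consistency).**

*(a) Under (C1)–(C5), $P(\hat S_0=S_0,\ \hat S_1=S_1)\to1$.*

*(b) Assume (C4), $K\ge2$ and $s_1\ge1$. Replace $C_1\log N$ in either inequality of (C5) by a sufficiently small constant. Then every classifier based on the raw data errs with probability at least $1/2-o(1)$ under some law satisfying (C1)–(C3) and the weakened (C5).*

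To define the benchmark, suppose $1\in S_0$ and let $\mathcal L$ be the space of families with pattern $(S_0,S_1)$. Let $(w_k)\in\mathcal L$ be determined by
$$\operatorname{ave}w_k^TV_kb_k=b_{11}\quad\text{for all }(b_k)\in\mathcal L,\tag{3.1}$$
and put
$$Z_N=\frac1N\sum_{k,i}w_k^TX_{ki}\{\tau-I(e_{ki}\le0)\},\qquad \sigma^2=\tau(1-\tau)\operatorname{ave}w_k^TU_kw_k .$$
These are the linear term and sandwich variance of the pooled QR estimator that knows the pattern. Under (C6), $w_k=v_k/\operatorname{ave}\omega_k$.

**Theorem 3 (Asymptotic Normality).** *Assume (C1)–(C4) and $1\in S_0$. Then $\sigma\asymp1$ and $\sqrt NZ_N/\sigma\to N(0,1)$ in distribution.*

*(a) Under (C5), $\hat\alpha_{\rm sel}-\alpha_1=Z_N+o_p(N^{-1/2})$.*

*(b) Under (C6), with no signal condition,*
$$\hat\alpha-\alpha_1=Z_N+o_p(N^{-1/2})+O_p\big(\Delta^{(4m+1)/(4m+2)}\big).$$
*If (C7) also holds, the last term is $O_p(\Delta)$.*

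The remainders in (b) cannot be improved. Let $\mathcal P$ be the class of laws satisfying (C1)–(C3) and (C6), and let $\mathcal P_0$ be the subclass satisfying (C7).

**Theorem 4 (Minimax Rate).** *Assume (C4), $s\ge2$, $s_1\le s-1$ and $p\ge s^3$. Let $(\mathcal Q,r_N)$ be either $(\mathcal P,\Delta^{(4m+1)/(4m+2)})$ or $(\mathcal P_0,\Delta)$. For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\mathcal Q}P\big\{|\check\alpha-\alpha_1|\ge c(N^{-1/2}+r_N)\big\}\ge\tfrac14,$$
*where $\check\alpha$ ranges over all estimators based on the raw data. Hence $N^{-1/2}+r_N$ is the minimax rate in probability.*

*Moreover, an estimator with $\sqrt N(\check\alpha-\alpha_1)/\sigma\to N(0,1)$ uniformly over $\mathcal Q$ exists if and only if*
$$s\log p+s_1\sqrt{K\log p}=o\big(N^{2m/(4m+1)}\big)\qquad\text{for }\mathcal Q=\mathcal P,$$
$$s\log p=o(\sqrt N)\ \text{ and }\ s_1^2\log p=o(n)\qquad\text{for }\mathcal Q=\mathcal P_0 .$$

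**Remark 2.** In $\mathcal P_0$, within the range (C4), the permissible number of heterogeneous effects does not decrease with $K$. In $\mathcal P$ there is an additional cost, because $v_k$ depends on an unknown density.

For example, take $m=3$, $p=n^2$, $K\asymp n^{1/2}$ and $s\asymp s_1\asymp n^{2/5}$. Oracle inference then holds in both classes. Yet $Ks^2/n\to\infty$, and the nuisance estimation error $\sqrt{s_1/n}$ is of larger order than $N^{-1/4}$.

**Asymptotic variance estimation.** Define $(\tilde w_k)$ by (3.1), with $\tilde V_k$ in place of $V_k$ and the space used in (2.2) in place of $\mathcal L$. In either part of Theorem 3,
$$\hat\sigma^2=\tau(1-\tau)\operatorname{ave}\tilde w_k^T\tilde U_k\tilde w_k=\sigma^2+o_p(1).$$
Wald intervals are therefore uniformly valid whenever the remainder is $o_p(N^{-1/2})$.

## 4. Debiasing algorithm

Fix a source and suppress its index, except in $T_k$. Expectations are conditional on the pilots and the working set.

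Let $\kappa$ be a fixed smooth kernel supported on $[-1,1]$, with $\int\kappa=1$ and $\int t^j\kappa(t)\,dt=0$ for $1\le j\le m$. Put
$$\psi_h(t)=\int_{-\infty}^{t/h}\kappa(y)\,dy-\tau,\qquad z=X^T\tilde\beta-Y .$$
On a batch independent of $\tilde\beta$, let $\tilde V$ and $\tilde U$ be the averages of $XX^T\psi'_{h_0}(z)$ and $XX^T$.

We approximate the score and Hessian at $\tilde\beta+u$ by the polynomials
$$P(u)=\sum_{j=0}^m\frac{E\{X\psi_{h_0}^{(j)}(z)(X^Tu)^j\}}{j!},\qquad H_h(u)=\sum_{j=0}^{m-1}\frac{E\{XX^T\psi_h^{(j+1)}(z)(X^Tu)^j\}}{j!}.$$
Starting at $u=0$, apply the update
$$u\leftarrow u-\tilde V_{T_k}^{-1}P(u)\tag{4.1}$$
$2m+2$ times, and call the result $u(T)$. For Step 4, put $H=H_h\{u(T^*)\}$. Starting at $v=\iota$, apply
$$v\leftarrow v-\tilde V_{T_k\setminus\{1\}}^{-1}Hv\tag{4.2}$$
$2m+2$ times, and call the result $\bar v(T)$. The unweighted run uses $H=U$ and replaces $\tilde V$ by $\tilde U$.

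These recursions involve unknown expectations, but every iterate has an exactly unbiased estimate. Given independent unbiased estimates $\xi_1,\dots,\xi_m$ of $u$, average over a fresh batch to obtain
$$\hat P(\xi_1,\dots,\xi_m)=\text{batch average of }\ X\sum_{j=0}^m\frac{\psi_{h_0}^{(j)}(z)}{j!}\prod_{l=1}^jX^T\xi_l .\tag{4.3}$$
Its mean is $P(u)$, so $\xi_1-\tilde V_{T_k}^{-1}\hat P$ is unbiased for the next iterate. Independent copies come from repeating the whole construction on disjoint batches.

Similarly, replace $(X^Tu)^j$ by $\prod_{l\le j}X^T\xi_l$ in $H_h(u)$, average over a fresh batch, and multiply by an independent unbiased estimate $\eta$ of $v$. This is unbiased for $H_h(u)v$.

The messages are the resulting unbiased estimates of $\tilde\beta+u(T)$, $P\{u(T)\}$ and $H\bar v(T)$. Each uses a number of batches depending only on $m$. For Step 5, take independent estimates $\xi_l$ of $u(\hat T)$ from the first half, and set
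$$\hat\theta=\tilde\beta+\xi_1-\tilde V_{\hat T_k}^{-1}\hat P(\xi_1,\dots,\xi_m),$$
with the entire second half as the fresh batch.

In round $t$ of Steps 2 and 4, batches have size
$$n_t=\lfloor c_mn\{R^{-1}+(R-t+1)^{-2}\}\rfloor .$$
The parallel runs share the batches of each round. All other first-half batches have size $\lfloor c_mn\rfloor$. Since $\sum_tn_t\le3c_mn$, they fit in the first half when $c_m$ is small. If a required inverse does not exist, the procedure returns zero.

## 5. Discussion and concluding remarks

Heterogeneity that no single source can see may still be located collectively. Once located, it can be adjusted for with negligible bias. Only the part that remains undetectable limits inference on a shared effect, and Theorem 4 gives its cost.

Several questions remain. Theorem 2 leaves a factor $\log N$ between its bounds. We have not shown that (C4) is necessary, or that (C6) can be removed from Theorem 3(b). The procedure is interactive, unlike that of Yuan et al. It protects privacy only in their sense of exchanging summaries. Its sample splitting has large constants that grow with $m$, and we make no claim about finite-sample performance.

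## Supplementary Material

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities above. We take $n$ large and write $|W|_r=(E|W|^r)^{1/r}$ and $r_0=2\lceil\ell\rceil$. Markov's inequality gives $|W|\le e^A|W|_{r_0}$ outside probability $p^{-2A}$.

By (C4), $h_0\to0$ and $N\le n^{m+1}$, so $\log N\lesssim\ell$. All sets $T_k$ therefore have size at most $\bar s=Cs\ell^2$, and all batches have size at least $cn/\ell$.

### S1. Preliminary bounds

**Lemma 1.** *Let $W_i$ be independent and $r$ even. If $EW_i^q\le q^q\sigma_i^2b^{q-2}$ for even $2\le q\le r$, then*
$$\Big|\sum_i(W_i-EW_i)\Big|_r\lesssim\Big(r\sum_i\sigma_i^2\Big)^{1/2}+rb .$$
*If instead $|W_i|_q\le\sigma_i\sqrt q$ for these $q$, the bound holds without $rb$.*

*Proof.* Symmetrize and expand. For every $\lambda>0$, the $r$th moment is at most
$$2^rr!\,\lambda^{-r}\prod_i\sum_{q=0,2,\dots,r}\lambda^qEW_i^q/q!.$$
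Each factor is at most $\exp(C\lambda^2\sigma_i^2)$. This holds for $\lambda\le1/(2eb)$ in the first case and for all $\lambda$ in the second. Take $\lambda=(r/\sum\sigma_i^2)^{1/2}$, truncated at $1/(2eb)$ in the first case. ∎

By (C1), (C2) and Hölder's inequality, $U_k$ and $V_k$ have eigenvalues in $[c,C]$, and
$$\|\nabla g_k(\theta)\|\le C,\qquad\|\nabla g_k(\theta)-V_k\|\le C\|\theta-\beta_k\|.\tag{S.1}$$
If $F_k$ is the conditional distribution function of $e$, then
$$Q_k(\beta_k+\delta)=E\int_0^{X^T\delta}\{F_k(t\mid X)-\tau\}\,dt\ \ge\ \frac{E(X^T\delta)^2-L^2E(X^T\delta)^4}{2L}.$$
Together with convexity, this gives
$$c\|\delta\|\min(\|\delta\|,1)\le Q_k(\beta_k+\delta)\le C\|\delta\|^2.\tag{S.2}$$

**Lemma 2.** *With probability tending to one, for every $k$, $\|\tilde\beta_k-\beta_k\|\lesssim\sqrt{s\ell/n}$, and every principal block of $\tilde V_k-V_k$ or $\tilde U_k-U_k$ of size at most $\bar s$ has norm $O(\sqrt{h_0})$.*

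*Proof.* Put $\lambda=C_0\sqrt{\ell/n}$ and $t=4\lambda\sqrt s/c$, with $c$ from (S.2). Consider
$$B=\{\delta:\|\delta\|\le t,\ \|\delta\|_1\le4\sqrt s\,t\}.$$
Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and Lemma 1 bound the $L^{r_0}$ norm of the supremum over $B$ of the centered empirical loss difference by $C\sqrt s\,t\sqrt{\ell/n}$. For large $C_0$, the supremum is thus at most $\lambda\sqrt s\,t$ for all $k$, with probability tending to one.

The penalized objective at $\beta_k+\delta$ then exceeds its value at $\beta_k$ by at least
$$c\|\delta\|^2-\lambda\sqrt s\,t+\lambda(\|\delta\|_1-2\sqrt s\|\delta\|).$$
This is positive on the boundary of $B$, so by convexity every minimizer has its error in $B$. Keeping the largest $s$ coordinates at most doubles the error.

Next, $\|E\tilde V_k-V_k\|\lesssim h_0$ by (C1). For a unit vector $a$, the variable $W=(a^TX)^2\psi'_{h_0}(z)$ satisfies $EW^q\le(Cq)^qh_0^{1-q}$, because $P(|z|\le h\mid X)\le2hM_k(X)$. Apply Lemma 1 with $r\asymp\bar s\ell$, noting that $r/n\lesssim h_0^2$. A union bound over sources, supports and $1/4$-nets gives the claim for $\tilde V_k$. The same argument with bandwidth one handles $\tilde U_k$. ∎

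We condition on this event throughout the upper-bound proofs. We have $Q_k\{\theta_k(T)\}\le Q_k(\beta_{k,T_k})$. Also $\|\beta_{k,T_k^c}\|$ is at most both $\|\theta_k(T)-\beta_k\|$ and $\|\tilde\beta_k-\beta_k\|$. Hence (S.2) yields
$$Q_k\{\theta_k(T)\}\asymp\|\theta_k(T)-\beta_k\|^2\asymp\|\beta_{k,T_k^c}\|^2\lesssim s\ell/n.\tag{S.3}$$
In particular, $\theta_k(T)$ is unique by (S.1).

### S2. Bias and noise of the messages

**Lemma 3.** *The iterates of (4.1) have norm $O(\sqrt{s\ell/n})$, and*
$$\|\tilde\beta+u(T)-\theta(T)\|+\|P\{u(T)\}-g\{\theta(T)\}\|\lesssim h_0^{m+1}.$$
*The iterates of (4.2) are bounded, and*
$$\|H\bar v(T)-Vv(T)\|\lesssim h^m+\|\theta(T^*)-\beta\|.$$
*In the unweighted run, with $U$ replacing $V$, the last bound is $O(h_0^{m+1})$.*

*Proof.* We have
$$E\{\psi_h(a-e)\mid X\}=\int\kappa(t)F(a-ht\mid X)\,dt-\tau .$$
Its derivatives of orders $1,\dots,m+1$ are $O\{M(X)\}$. It differs from $F(a\mid X)-\tau$ by $O\{M(X)h^{m+1}\}$, and its derivative differs from $f(a\mid X)$ by $O\{M(X)h^m\}$. By Taylor's theorem and Hölder's inequality, for $\|u\|\le h_0\le h$,
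$$\|P(u)-g(\tilde\beta+u)\|\lesssim h_0^{m+1},\qquad\|H_h(u)-\nabla g(\tilde\beta+u)\|\lesssim h^m.\tag{S.4}$$

Put $u^\circ=\theta(T)-\tilde\beta$. Since $g\{\theta(T)\}$ vanishes on $T_k$, Lemma 2, (S.1) and (S.4) show that successive iterates satisfy
$$\|u^+-u^\circ\|\le C\sqrt{h_0}\,\|u-u^\circ\|+Ch_0^{m+1}.$$
Here $\|u^\circ\|\lesssim\sqrt{s\ell/n}$ and $h_0^{m+1}\le N^{-1/2}$. Induction proves the claims about $u$.

It follows that $\|H-V\|\lesssim h^m+\|\theta(T^*)-\beta\|$. The finitely many iterates of (4.2) are bounded. Since $Vv(T)$ vanishes on $T_k\setminus\{1\}$,
$$\|v^+-v(T)\|\le C\sqrt{h_0}\,\|v-v(T)\|+C\|H-V\|.$$
This proves the rest. In the unweighted run the last term is absent. ∎

Call $\xi$ a *$\varsigma$-estimate* of $a$ if $E\xi=a$ and $|b^T(\xi-a)|_r\lesssim\varsigma\sqrt r\|b\|$ for all $b$ and all even $r\le r_0$.

**Lemma 4.** *With batches of size $n'$, the estimates of $u(T)$ and $P\{u(T)\}$ are $(n')^{-1/2}$-estimates. The estimate of $H\bar v(T)$ is an $(n'h)^{-1/2}$-estimate, with $h=1$ for the unweighted run.*

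*Proof.* Unbiasedness was shown in Section 4. We prove the moment bounds by induction over the bounded number of steps.

An $(n')^{-1/2}$-estimate $\xi$ of an iterate $u$, supported on $T_k$, satisfies
$$\big|\|\xi\|\big|_r\lesssim\sqrt{s\ell/n}+\sqrt{\bar sr/n'}\lesssim h_0/\ell.\tag{S.5}$$
Likewise, an $(n'h)^{-1/2}$-estimate $\eta$ of an iterate $v$ has $|\|\eta\||_r\lesssim1$. By independence, $\Pi=\prod_l(1+\sqrt r\|\xi_l\|/h_0)$ has $|\Pi|_r\lesssim1$.

Fix a unit vector $b$ and condition on the inputs. The summands $W$ of $b^T\hat P$ obey $|W|_q\lesssim\Pi\sqrt q$ for $q\le r$. For the Hessian-vector product, the summands vanish unless $|z|\le h$, so Hölder's inequality gives
$$EW^q\le(Cq\,\Pi\|\eta\|)^qh^{1-q}.$$
The unweighted summands obey the same bound with $h=1$. Since $n'h\gtrsim r$, Lemma 1 gives the required bounds for the fluctuation about the conditional mean.

The conditional mean is a sum of multilinear forms in the independent inputs. These forms have bounded norms, by the derivative bounds in the proof of Lemma 3. Replace the inputs by their means one at a time. Each difference is linear in one centered input, with an independent coefficient vector whose norm is bounded in $L^r$. The induction hypothesis therefore bounds it as required.

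Finally, addition and multiplication by the bounded inverse matrices preserve the bounds. ∎

### S3. Proofs of Theorems 1 and 2(a)

Suppose $\hat x_k,\hat x_k'$ are mutually independent $\varsigma$-estimates of $x_k$. Outside probability $O(p^{-1})$, for all $j$,
$$\{\operatorname{ave}(\hat x_{kj}-x_{kj})\}^2\lesssim n\varsigma^2\nu_0,\qquad
\big|\operatorname{ave}\hat x_{kj}\hat x'_{kj}-\operatorname{ave}x_{kj}^2\big|\le\tfrac12\operatorname{ave}x_{kj}^2+Cn\varsigma^2\nu_1.\tag{S.6}$$
Indeed, the second case of Lemma 1 gives the first inequality. It also bounds the cross terms in the second by $C\varsigma(\ell\operatorname{ave}x_{kj}^2/K)^{1/2}$. The product of the two noises has $L^q$ norm $O(\varsigma^2q)$, so the first case of Lemma 1 bounds its average by $C\varsigma^2(\sqrt{\ell/K}+\ell/K)$.

We treat Steps 2 and 4 together.

- In Step 2, put $a_k=\beta_k$, $\Phi_k(T)=Q_k\{\theta_k(T)\}$ and $G_k=[g_k\{\theta_k(T)\}]_{T^c}$.
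- In Step 4, assume (C6) and put $a_k=v_k$, $\Phi_k(T)=\{v_k(T)^TV_kv_k(T)-\omega_k\}/2$ and $G_k=\{V_kv_k(T)\}_{T^c}$.

Under (C7), $V_k$ is a multiple of $U_k$. The second definition then also covers the unweighted run, with $V_k$ replaced by $U_k$ and $\omega_k$ by $v_k^TU_kv_k$.

In each case $G_k$ vanishes on $T_k$, and
$$\Phi_k(T)\asymp\|a_{k,T_k^c}\|^2,\qquad\Phi_k(T)\le-G_k^Ta_k,\qquad\Phi_k(T\cup J)\le\Phi_k(T)-c\|G_{k,J}\|^2.\tag{S.7}$$
These follow respectively from (S.3) or the eigenvalue bounds, from convexity, and from a gradient step on $J$. Write $\Phi=\operatorname{ave}\Phi_k$.

**Lemma 5.** *Suppose a round uses $\varsigma$-estimates of vectors $\bar G_k$, and put $\mathcal E=\operatorname{ave}\|\bar G_{k,T^c}-G_k\|^2$. On the event (S.6), the new set $T^+$ satisfies*
$$\Phi(T^+)\le(1-c)\Phi(T)+C\mathcal E+Cn\varsigma^2\big(|S_0\setminus T|\nu_0+|S_1\setminus T|\nu_1\big),$$
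*where $c$ does not depend on $C_0$.*

*Proof.* Set
$$\Gamma=\|\operatorname{ave}G_{k,S_0}\|^2+\operatorname{ave}\|G_{k,S_1}\|^2 .$$
An index outside $T\supset T^0$ lies outside $T_k$ for at least half of the sources. Thus the common vector $a_{k,S_0\setminus T}$ has squared norm at most $2\operatorname{ave}\|a_{k,T_k^c}\|^2$. By (S.7) and Cauchy–Schwarz, $\Phi(T)\lesssim\{\Gamma\,\Phi(T)\}^{1/2}$, so $\Phi(T)\lesssim\Gamma$.

Let $J=T^+\setminus T$. Compare $S_0\setminus T$ with the equally many leading indices of the first statistic in (2.1), and compare $S_1\setminus T$ likewise using the second. Both leading sets lie in $J$. Apply (S.6) to both sides of each comparison, use Jensen's inequality for the first, and replace $\bar G_k$ by $G_k$. This gives
$$\Gamma\lesssim\operatorname{ave}\|G_{k,J}\|^2+\mathcal E+n\varsigma^2\big(|S_0\setminus T|\nu_0+|S_1\setminus T|\nu_1\big),$$
with a numerical constant on the first term. The last inequality of (S.7) completes the proof. ∎

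Each round uses fresh data. Hence (S.6) holds in all $O(\ell)$ rounds of any given run with probability tending to one. Let $T^t$ be the set after round $t$ and $\Phi_t=\Phi(T^t)$. Then $\Phi_0\lesssim1$, and $\Phi_t$ is nonincreasing.

*Proof of Theorem 1.* Lemmas 3 and 4 give $\mathcal E\lesssim h_0^{2m+2}=o(1/N)$ and $n\varsigma^2\lesssim(R-t+1)^2$. Thus, for large $C_0$,
$$\Phi_R\lesssim(1-c)^R+\sum_{t=1}^R(1-c)^{R-t}\{N^{-1}+(R-t+1)^2\Delta\}\lesssim\Delta .$$
Now apply (S.3). ∎

Under (C6), the same calculation applies to Step 4, with $\mathcal E\lesssim h^{2m}+\Delta$ and $n\varsigma^2\lesssim(R-t+1)^2/h$. For any deterministic choice of $h$ in the grid, with probability tending to one,
$$\operatorname{ave}\|v_{k,\hat T_k^c}\|^2\lesssim h^{2m}+\Delta/h.\tag{S.8}$$
Under (C7), the unweighted run improves the right side to $\Delta$.

*Proof of Theorem 2(a).* Put $\lambda=C_1\log N$ and $\epsilon_N=h_0^{2m+2}$. In every round $n\varsigma^2\lesssim\log N$. The majority argument in Lemma 5 and (C5) give
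$$|S_0\setminus T^t|\,\lambda\nu_0\lesssim\Phi_t.\tag{S.9}$$

Let $b_k=\tilde\beta_k+u_k(T^t)$, and call $j$ *inaccurate* if $\operatorname{ave}(b_{kj}-\beta_{kj})^2>\lambda\nu_1/100$. By Lemma 3 and (S.3), the number $B_t$ of such indices satisfies $B_t\lambda\nu_1\lesssim\Phi_t+\epsilon_N$.

For large $C_1$, (S.6) shows that the third statistic in (2.1) exceeds $\lambda\nu_1/4$ at every accurate $j\in S_1$. It is below this level at every accurate null $j$. At most $s+B_t$ indices exceed the level, so at most $B_t$ of them are left out. Consequently
$$|S_1\setminus T^{t+1}|\,\lambda\nu_1\le2B_t\lambda\nu_1\lesssim\Phi_t+\epsilon_N.\tag{S.10}$$

Insert (S.9) and (S.10) in Lemma 5. For large $C_1$,
$$\Phi_{t+2}\le(1-c+C/C_1)\Phi_t+C\epsilon_N\le(1-c/2)\Phi_t+C\epsilon_N .$$
Hence $\Phi_{R-1}=o(1/N)$, and (S.9)–(S.10) force $S_0\cup S_1\subset T^*$.

It follows that $\theta_k(T^*)=\beta_k$, so the means $b_k$ of the messages in Step 3 are within $o(N^{-1/2})$ of $\beta_k$. With $\mu_j=\operatorname{ave}b_{kj}$,
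$$\hat D_j=\operatorname{ave}(\hat b_{kj}-\mu_j)(\hat b'_{kj}-\mu_j)-(\hat a_j-\mu_j)(\hat a'_j-\mu_j).$$
By (S.6), for all $j$,
$$d_j^2/4-C\nu_1\le\hat D_j\le3d_j^2+C\nu_1,\qquad(\hat a_j-\alpha_j)^2\le C\nu_0 .$$
Since $\log N\to\infty$, Step 3 classifies every index correctly. ∎

### S4. Proof of Theorem 3

Taking $b_k=w_k$ and $b_k=\iota$ in (3.1) shows that $\operatorname{ave}\|w_k\|^2\asymp1$. Thus $\sigma\asymp1$ and $\operatorname{ave}\|w_k\|^4/N\lesssim1/n$. Lyapunov's theorem gives the limit of $Z_N$.

Consider one of the two folds. Let $\mathcal M$ be the space used in (2.2), and let $(\tilde w_k)$ be as in the definition of $\hat\sigma^2$. Minimizing (2.2) is an orthogonal projection, so the estimate from this fold is
$$\operatorname{ave}\tilde w_k^T\tilde V_k\hat\theta_k .$$

*The weights.* Define $(w_k^\circ)\in\mathcal M$ by (3.1) on $\mathcal M$, using the true $V_k$. Testing the two defining equations against $\tilde w-w^\circ$ and using Lemma 2 gives $\operatorname{ave}\|\tilde w_k-w_k^\circ\|^2\lesssim h_0$.

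In (a), $\mathcal M=\mathcal L$ with probability tending to one, so $w^\circ=w$.

In (b), $w_k=v_k/\operatorname{ave}\omega_k$ satisfies (3.1) for every family with a common first coordinate. Thus $w^\circ$ is its projection on $\mathcal M_0$, and
$$\operatorname{ave}\|w_k^\circ-w_k\|^2\lesssim\operatorname{ave}\|v_{k,\hat T_k^c}\|^2 .$$
Choose $h\asymp\max(h_0,\Delta^{1/(2m+1)})$ in (S.8). The right side then tends to zero.

In both cases $\operatorname{ave}\|\tilde w_k-w_k\|^2=o_p(1)$. With Lemma 2, this also proves the consistency of $\hat\sigma^2$.

*The linear term.* Condition on Steps 1–4 and the pilot matrices. Let $\Psi_k$ be the second-half average of $X\{\tau-I(e\le0)\}$, and put
$$A_k=\tilde w_k^T\tilde V_k\{\hat\theta_k-\theta_k(\hat T)\}-\tilde w_k^T\Psi_k
=\tilde w_k^T\big[\tilde V_k\{\tilde\beta_k+\xi_1-\theta_k(\hat T)\}-\hat P-\Psi_k\big].$$
The $A_k$ are independent. Since $g_k\{\theta_k(\hat T)\}$ vanishes on the support of $\tilde w_k$, Lemma 3 gives $|EA_k|\lesssim\|\tilde w_k\|h_0^{m+1}$.

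To bound the variance, first condition on the $\xi_l$. We have $\psi_{h_0}(z)=I(e\le0)-\tau$ unless $|e|\le h_0+|X^T(\tilde\beta_k-\beta_k)|$. So the $j=0$ term of (4.3), combined with $\Psi_k$, contributes $O(\|\tilde w_k\|^2h_0/n)$. By (S.5), the terms $j\ge1$ contribute $O\{\|\tilde w_k\|^2/(n\ell^2)\}$ in expectation.

Up to a constant, the conditional mean of $A_k$ is
$$\tilde w_k^T\big[\tilde V_k-E\{XX^T\psi'_{h_0}(z)\}\big]\xi_1$$
plus multilinear terms of degree at least two. Lemma 2, (S.5) and the replacement argument in Lemma 4 bound its variance by $C\|\tilde w_k\|^2h_0/n$.

Hence $\operatorname{ave}A_k=o_p(N^{-1/2})$. The second half is independent of $\tilde w$, so also $\operatorname{ave}(\tilde w_k-w_k)^T\Psi_k=o_p(N^{-1/2})$. The estimate from this fold therefore equals
$$\operatorname{ave}\tilde w_k^T\tilde V_k\theta_k(\hat T)+\operatorname{ave}w_k^T\Psi_k+o_p(N^{-1/2}).\tag{S.11}$$

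*The centering.* In (a), $\theta_k(\hat T)=\beta_k$ and $(\beta_k)\in\mathcal M$, so the first term of (S.11) is exactly $\alpha_1$.

In (b), that term is an average of the $\theta_{k1}(\hat T)$ with weights proportional to $1/(\tilde V^{-1}_{k,\hat T_k})_{11}\asymp1$. Put $\delta_k=\theta_k(\hat T)-\beta_k$. By (S.1),
$$\omega_k\delta_{k1}=v_k^TV_k\delta_k=v_{k,\hat T_k^c}^Tg_k\{\theta_k(\hat T)\}+O(\|\delta_k\|^2).$$
Theorem 1, (S.3) and (S.8) now give
$$\operatorname{ave}|\delta_{k1}|\lesssim\Delta^{1/2}(h^{2m}+\Delta/h)^{1/2}+\Delta .$$
If $\Delta^{1/(2m+1)}\ge h_0$, this is $O(\Delta^{(4m+1)/(4m+2)})$. Otherwise it is $O(h_0^{2m+1/2})=o(N^{-1/2})$. Under (C7), the improved form of (S.8) gives $O(\Delta)$. Averaging (S.11) over the two folds finishes the proof. ∎

### S5. Proofs of Theorems 4 and 2(b)

*Priors.* Let $X=(D,1,Z^T)^T$, where $D\in\{-1,1\}$ and $Z$ is uniform on $\{-1,1\}^{p-2}$. Draw a uniform set $S$ of $s_*$ coordinates of $Z$. For a small constant $c_1$, use whichever of the following has the larger value of $s_*b^2$.

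1. $s_*=s-1$, $b^2=c_1\ell/N$, and $\zeta_k=1_S$ for all $k$.
2. $s_*=s_1$, $b^2=c_1\sqrt{\ell/K}/n$, and the $\zeta_k$ have independent random signs on $S$ and zeros elsewhere.

Then $s_*b^2\asymp\Delta$ and $s_*b^2\le\Delta$.

Take $h=1$ for $\mathcal P_0$ and $h=\Delta^{1/(2m+1)}$ for $\mathcal P$. We may assume $h\ge h_0$, since otherwise $r_N=o(N^{-1/2})$. In a source with vector $\zeta$, put
$$a=b/\sqrt h,\qquad\alpha=-abs_*,\qquad W=\zeta^TZ,\qquad q=\alpha D+bW .$$
Note that $|\alpha|\asymp\Delta/\sqrt h=r_N$.

*Laws.* Fix a smooth density $f_0$ with bounded derivatives, equal to $c_0>0$ on $[-2,2]$, whose distribution function has $F_0(0)=\tau$. Fix a smooth $\chi$ supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. On the event $\mathcal G=\{|W|\le\ell\sqrt{s_*}\}$, define the alternative as follows, where $F$ is the conditional distribution function of $Y$.

For $\mathcal P_0$,
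$$P(D=d\mid Z)=\tfrac12(1+adW),\qquad F(y\mid X)=F_0(y)-c_0q\chi(y).$$
For $\mathcal P$, $D$ is uniform given $Z$, and
$$F(y\mid X)=F_0(y)-c_0q\chi(y)+c_0aDW(y-q)\chi(y/h).$$
Off $\mathcal G$, let $D$ be uniform and let $Y-q$ have density $f_0$.

Under the null law $P_0$, $D$ is uniform and $(D,Y)$ is independent of $Z$. The conditional distribution function of $Y$ is
$$F_0(y)-c_0\alpha D\{\chi(y)-\chi(y/h)\},$$
which is $F_0$ when $h=1$.

*Membership in the classes.* Since $\Delta\lesssim s\ell/n$, we have $\ell\sqrt\Delta=o(h_0)$. On $\mathcal G$, therefore, $|q|=o(h)$ and $a|W|=o(1)$. Also $|\alpha|=o(h)$. All conditional densities are thus $c_0+o(1)$ on $[-3/2,3/2]$, and those defined by perturbation equal $f_0$ outside $[-1,1]$.

The conditional quantile is $q$ under the alternative and $0$ under the null. So $\alpha_1$ equals $\alpha$ and $0$, respectively.

For $\mathcal P$, the alternative density and its first $m$ derivatives are bounded by $C(1+a|W|h^{-m})$, and
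$$a^2E(W^2)h^{-2m}=s_*b^2/h^{2m+1}\le1 .$$
Under the null they are bounded by $C(1+|\alpha|h^{-m-1})\le C$. For $\mathcal P_0$ they are bounded, and the density at the quantile is $c_0$. This verifies (C1), and (C7) where required.

In both alternatives,
$$V=c_0\{I_p+a(\iota\mu^T+\mu\iota^T)\},\qquad \mu=\big(0,0,E(Z^TW1_{\mathcal G})\big)^T .$$
The vector $\mu$ is supported on $S$, and $a\|\mu\|\le a\sqrt{s_*}\to0$. Hence $v=\iota-a\mu$. The matrix $U$ is $V/c_0$ or $I_p$, so (C2) holds. Conditions (C3) and (C6) hold with pattern $(\{1\}\cup S,\emptyset)$ under prior 1 and $(\{1\},S)$ under prior 2. Under the null, $V=c_0I_p$ and $\beta=0$.

*Indistinguishability.* Expand the joint densities and use $\alpha=-abs_*$. On $\mathcal G$, the likelihood ratio of one observation with respect to $P_0$ is
$$\Lambda_\zeta=1+WA(D,Y)+(W^2-s_*)B(D,Y).$$
For $\mathcal P_0$,
$$A=aD-(a\alpha+b)\chi'(Y),\qquad B=-abD\chi'(Y).$$
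For $\mathcal P$, with $f_*$ the null conditional density,
$$A=\frac{c_0}{f_*}\,\partial_y\big\{aD(y-\alpha D)\chi(y/h)-b\chi(y)\big\}\Big|_{y=Y},\qquad B=-\frac{c_0abD}{hf_*}\chi'(Y/h).$$
In both cases $A$ and $B$ are bounded, $E_0A^2\lesssim b^2$ and $E_0B^2\lesssim b^4/h^2$.

Extend $\Lambda_\zeta$ by the same formula off $\mathcal G$. By Hoeffding's inequality, the signed measure $\Lambda_\zeta P_0$ is within $O(s_*e^{-\ell^2/4})=o(1/N)$ of the alternative in $L^1$. The $N$-fold products thus differ by $o(1)$. It remains to show that the prior average of the product of the $\Lambda$'s, which has mean one, has second moment tending to one.

Take independent prior draws with supports $S,S'$. Put $J=|S\cap S'|$ and $x=\zeta^T\zeta'$. Direct calculation with independent signs gives
$$E_0\Lambda_\zeta\Lambda_{\zeta'}=1+xE_0A^2+2(x^2-J)E_0B^2 .$$
This is positive for large $n$. Its $n$th power is at most $\exp(\lambda x+\gamma x^2)$, where $\lambda=nE_0A^2\lesssim nb^2$ and $\gamma=2nE_0B^2\lesssim nb^4/h^2$.

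Under prior 1, $x=J$ and $s_*b^2\le h^2$. The product over sources is at most $\exp(CNb^2J)$.

Under prior 2, $x$ is a sum of $J$ independent signs. Since $nh^2\ge s\ell^6$, we have $\gamma\lesssim(nb^2)^2$ and $s_*\gamma\to0$. With $G$ standard normal,
$$Ee^{\lambda x+\gamma x^2}=Ee^{(\lambda+\sqrt{2\gamma}G)x}\le Ee^{J\lambda^2+2J\gamma G^2}\le e^{J(\lambda^2+4\gamma)} .$$
The product over sources is at most $\exp(CKn^2b^4J)$.

For small $c_1$, both bounds are at most $p^{J/4}$. Comparing the hypergeometric law of $J$ with the binomial gives
$$Ep^{J/4}\le\{1+s_*p^{1/4}/(p-2)\}^{s_*}\to1,$$
because $p\ge s_*^3$. Thus the total variation distance between the null and the mixture tends to zero.

*Proof of Theorem 4.* The two values of $\alpha_1$ differ by $|\alpha|\asymp r_N$, so the two-point testing bound gives the term $r_N$.

For the term $N^{-1/2}$, use the first construction with $a=b=0$ and $\alpha=cN^{-1/2}$. Its chi-squared divergence per observation is $O(\alpha^2)$, so the total variation distance is at most $1/2$ for small $c$. This proves the lower bound, and Theorem 3(b) matches it.

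The displayed growth conditions are equivalent to $\sqrt Nr_N\to0$, which is sufficient by Theorem 3(b). If they fail, then $\sqrt N\alpha\le-c$ along a subsequence. Uniform normality would give $P(\check\alpha\le\alpha)\to1/2$ under the mixture, but an upper limit strictly below $1/2$ under the null. This contradicts the vanishing total variation distance. ∎

*Proof of Theorem 2(b).* Use the first construction with $s_*=1$ and $a=\alpha=0$. The null has no non-null effect, each alternative has exactly one, and the second-moment bounds above still apply.

Prior 1 gives a homogeneous effect with $\alpha_j^2=c_1\nu_0$.

If $2\le K\le\ell$, multiply its $\zeta_k$ by $(-1)^k$. The second moment is unchanged, and $d_j^2\ge b^2/2\asymp\nu_1$.

If $K>\ell$, prior 2 gives $d_j^2\ge b^2/2\asymp\nu_1$ with prior probability tending to one.

In each case the null and the mixture have different patterns and vanishing total variation distance. ∎

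## References

Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics 46*, 1352–1382.

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics 39*, 82–130.

Belloni, A., V. Chernozhukov, and K. Kato (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association 114*, 749–758.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.

Butucea, C., E. Mammen, M. Ndaoud, and A. B. Tsybakov (2023). Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics 51*, 312–333.

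Cai, T., M. Liu, and Y. Xia (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association 117*, 2105–2119.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics 45*, 615–646.

Chang, J., Y. Jiang, L. Yang, and W.-X. Zhou (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Cheng, X., W. Lu, and M. Liu (2015). Identification of homogeneous and heterogeneous variables in pooled cohort studies. *Biometrics 71*, 397–403.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal 21*, C1–C68.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

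Kolar, M., J. Lafferty, and L. Wasserman (2011). Union support recovery in multi-task learning. *Journal of Machine Learning Research 12*, 2415–2435.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*, 115–144.

Lounici, K., M. Pontil, S. van de Geer, and A. B. Tsybakov (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics 39*, 2164–2204.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics 1738*. Springer.

Shalev-Shwartz, S., N. Srebro, and T. Zhang (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization 20*, 2807–2832.

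Yuan, S., X. Chen, Y. Wu, and J. Sun. Integrative quantile regression analysis of heterogeneous multisource data with privacy preserving. *Statistica Sinica*, preprint SS-2022-0292. doi:10.5705/ss.202022.0292.
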